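# The Price of Lifting in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex methods for stochastic canonical correlation analysis (CCA) lift the problem to a linear objective in whitened coordinates. We show that this step, which preserves the optimization problem, changes the sample complexity. We determine the minimax population suboptimality of both forms up to universal constants, for every rank $k\le d/2$ and with no eigengap, after a short burn-in. With $T$ samples of leverage at most $L$ and condition number at most $\kappa$, the lifted form has an extra term of order $\frac{kL}{T}\min\{\log(d/k),\log\log\kappa\}^2$. For example, one pair of directions can be learned to constant accuracy from $\Theta(d\log d)$ samples in a setting where the lifted problem takes $\Theta(d\log^2 d)$. The extra factor comes from the Rademacher–Menshov inequality for orthogonal series. A single-pass matrix exponentiated gradient method attains both rates. It converges as $1/T$ when the top correlations equal one, which no method based on exact stochastic gradients alone can do.

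## 1 Introduction

Let $x,y\in\mathbb R^d$ be centered random vectors with an unknown joint distribution, auto-covariances $C_x,C_y\succ0$ and cross-covariance $C_{xy}$. CCA asks for a $k$-dimensional subspace of each view such that the two projections are as correlated as possible. In terms of bases $\tilde U,\tilde V\in\mathbb R^{d\times k}$, the task is to

$$\text{maximize } \operatorname{Tr}(\tilde U^\top C_{xy}\tilde V)\quad\text{s.t.}\quad \tilde U^\top C_x\tilde U=\tilde V^\top C_y\tilde V=I_k. \tag{1}$$

Arora, Marinov, Mianjy and Srebro [2] designed stochastic approximation algorithms for this task by *lifting* it. They substitute $M=C_x^{1/2}\tilde U\tilde V^\top C_y^{1/2}$ and pass to the convex hull. With $K:=C_x^{-1/2}C_{xy}C_y^{-1/2}$, the task becomes

$$\text{maximize } \langle M,K\rangle\quad\text{s.t.}\quad \|M\|\le1,\ \|M\|_*\le k. \tag{2}$$

If $\|x\|^2,\|y\|^2\le B$ and $C_x,C_y\succeq rI$, their algorithms reach suboptimality $O\big(k(B/r)^2\sqrt{\log(d)/T}\big)$ on Problem (2) after $T$ samples. We ask how far this guarantee can be improved, in two respects.

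The first is conditioning. Applying an invertible linear map to one view leaves the canonical variables unchanged, but it can make $B/r$ arbitrarily large. Since Problems (1) and (2) are equivalent, one might expect conditioning to be irrelevant to both. However, the substitution that relates them involves the unknown covariances. We show that conditioning is irrelevant to Problem (1), while for Problem (2) the dependence can be reduced to a doubly logarithmic one and no further.

The second is the rate in $T$. For principal component analysis (PCA), matrix exponentiated gradient (MEG) has *optimistic* rates, which approach $1/T$ when the optimal loss is small. Such rates were left open for CCA in [2, Section 3], where the difficulty was attributed to error in the estimated gradients. We show that exact gradients would not help, and that a different update achieves these rates.

### 1.1 Notation

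We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{S_p}$ for the Frobenius, nuclear and Schatten norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The entrywise product is $\circ$, and $(X;Y)$ denotes vertical stacking. All projectors are orthogonal. The upper right $d\times d$ block of a $2d\times2d$ matrix $P$ is $P_{12}$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide universal constants only.

### 1.2 Problem Formulation

Let $a=C_x^{-1/2}x$ and $b=C_y^{-1/2}y$ be the whitened views. The canonical correlations are $\rho_i=\sigma_i(K)$, and both problems have optimal value $\mathrm{OPT}=\sum_{i\le k}\rho_i$. The class $\mathcal P(L,\kappa,\ell)$ consists of the distributions such that:

- the *leverages* $\|a\|^2$ and $\|b\|^2$ are at most $L$ almost surely;
- $C_x$ and $C_y$ have condition numbers at most $\kappa\in[1,\infty]$;
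- $\mathrm{OPT}\ge k(1-\ell)$, where $\ell\in[0,1]$.

The assumptions of [2] imply membership with $L=\kappa=B/r$ and $\ell=1$. Unlike $B/r$, leverage is invariant under invertible linear maps. Necessarily $L\ge\mathbb E\|a\|^2=d$. Throughout, we assume $L\ge5d$ and $d\ge2k$.

The suboptimality of a feasible $M$ in Problem (2) is $\mathcal E_{\rm lift}=\mathrm{OPT}-\langle M,K\rangle$. Requiring $M$ to be a rank-$k$ partial isometry changes nothing, because randomized rounding preserves the expected objective [2].

For Problem (1), the learner returns subspaces $\mathcal U,\mathcal V$ of dimension at most $k$. They are scored by the sum of the canonical correlations between the two projected views. Thus $\mathcal E_{\rm sub}=\mathrm{OPT}-\|\Pi_xK\Pi_y\|_*$, where $\Pi_x$ and $\Pi_y$ project onto $C_x^{1/2}\mathcal U$ and $C_y^{1/2}\mathcal V$.

The minimax risks $\mathcal R_{\rm lift}$ and $\mathcal R_{\rm sub}$ are the smallest worst-case expected suboptimalities of a randomized learner given $T$ i.i.d. samples. We express them using

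$$h:=\log(ed/k),\qquad \Lambda:=\min\{h,\ \log(e+\log\kappa)\}.$$

### 1.3 Related Work

After [2], the closest work is that of Gao et al. [6]. They bound the spectral error of the plug-in estimate of $K$ using Mathias's perturbation bound for the matrix square root [13]. For bounded data, their result gives $\mathcal E_{\rm lift}\lesssim k(B/r)\log(d)/\sqrt T$ with high probability, once $T$ exceeds a polynomial in $B/r$. The streaming methods in [3, 6] treat $k=1$ and use an eigengap.

Minimax bounds for CCA are known for Gaussian data with an eigengap [7, 12]. In particular, Ma and Li [12] obtain subspace rates that are free of the condition number and improve as the correlations approach one. We know of no earlier lower bound that separates Problems (1) and (2) through the condition number.

Logarithmic sensitivity to a *worst-case* relative perturbation is classical for the square root [13] and the Cholesky factor [4, 5]. It comes from triangular truncation [10]. Our example combines geometric scales with a Hilbert-type matrix, as does McIntosh's counterexample on operator square roots [14]. Matrices of this type also prove the sharpness of the Rademacher–Menshov inequality [9]. A statistical lower bound needs more than worst-case sensitivity: the amplification must occur for the random perturbations that the sample leaves undetermined.

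Our MEG step and its regret analysis are those of Warmuth and Kuzmin [17]. Nie et al. [15] explain why nonnegative losses matter in online PCA.

### 1.4 Contributions

We prove that on $\mathcal P(L,\kappa,\ell)$, for all $T\ge T_0:=200L\log(2d)$,

$$\mathcal R_{\rm sub}\asymp k\min\Big\{1,\ \sqrt{\frac{\ell Lh}{T}}+\frac{Lh}{T}\Big\}, \tag{3}$$

$$\mathcal R_{\rm lift}\asymp k\min\Big\{1,\ \sqrt{\frac{\ell Lh}{T}}+\frac{Lh}{T}+\frac{L\Lambda^2}{T}\Big\}. \tag{4}$$

The lower bounds hold for every $T$. If $k\le\sqrt d$, both right-hand sides are of order $k$ for $T<T_0$, so no restriction on $T$ is needed. The main components are the following.

- We construct distributions on which every learner pays the $\Lambda^2$ term, even if it is told the optimal subspaces (Theorem 2.3).
- We prove a matching bound on the relative error of the empirical square root (Theorem 3.3). It needs no sample size polynomial in $\kappa$.
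- We obtain optimistic rates for CCA with MEG (Theorem 3.4), and show that exact stochastic gradients cannot give them (Theorem 2.4).
- We deduce the optimal rate under the assumptions of [2] (Corollary 3.5).

## 2 Lower Bounds for CCA

Suppose the learner knows a canonical direction $\tilde u$. To solve Problem (2), it must still estimate $C_x^{1/2}\tilde u$. When the coordinates of $x$ have widely separated scales, the square root behaves like a Cholesky factor, whose derivative is a triangular truncation. Write $\mathcal T(A)$ for the strictly upper triangular part of $A$ plus half of its diagonal.

**Lemma 2.1.** *Let $m\ge2$ and $D=\operatorname{diag}(1,m^{-1},\dots,m^{-(m-1)})$. If $\Delta$ is symmetric and $\|\Delta\|\le\delta\le1/(36\log m)$, then*

$$\big\|(D(I+\Delta)D)^{1/2}D^{-1}-I-\mathcal T(\Delta)\big\|\le72\,\delta^2\log^2m+\frac{40\,\delta\log m}{\sqrt m}.$$

Our distributions have atoms in directions $D\phi_j$, where $\phi_1,\dots,\phi_m$ is an orthonormal basis. The sample determines the mass of each atom only to some relative accuracy $\delta$. The remaining uncertainty is $\Delta=\delta\sum_j\theta_j\phi_j\phi_j^\top$, with independent signs $\theta_j$.

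For a unit vector $v$, we have $\|\Delta v\|=\delta$. Truncation replaces each inner product $\langle\phi_j,v\rangle$ by its partial sums, and a Menshov-type basis makes these large.

**Lemma 2.2.** *Let $m\ge2$ and $v=m^{-1/2}(1,\dots,1)^\top$. The vectors with entries*

$$\phi_j(i)=\frac1{m\sin\big(\pi(i-j+\frac12)/m\big)},\qquad 1\le i,j\le m,$$

*are orthonormal, and $\sum_j\|\mathcal T(\phi_j\phi_j^\top)v\|^2\ge\frac1{200}\log^2m$.*

The scaling $D$ costs a condition number of $m^{O(m)}$, so $\log m$ is of order $\log\log\kappa$. Taking $k$ copies gives our main lower bound. Let $\mathcal P^\circ(L,\kappa)$ be the subclass of $\mathcal P(L,\kappa,0)$ on which $\rho_k=1$ and $\rho_{k+1}=0$.

**Theorem 2.3.** *There is a universal constant $\Lambda_0$ such that the following holds whenever $\Lambda\ge\Lambda_0$. For every $T\ge1$, there is a finite family in $\mathcal P^\circ(L,\kappa)$ whose members all have the same optimal subspaces, and on which every learner has worst-case risk*

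$$\mathbb E\,\mathcal E_{\rm lift}\gtrsim k\min\{1,\ L\Lambda^2/T\}.$$

*On this family, every estimator $\hat K$ also has worst-case error $\mathbb E\|\hat K-K\|^2\gtrsim\min\{1,L\Lambda^2/T\}$.*

The remaining terms in (3) and (4) come from selecting the best $k$ of $d$ coordinates, by a Fano-type argument. We choose the selection problem so that its most informative samples have zero gradient.

**Theorem 2.4.** *For every $T\ge1$:*

*(a) On $\mathcal P(L,1,\ell)$, both minimax risks are $\gtrsim k\min\{1,\sqrt{\ell Lh/T}+Lh/T\}$.*

*(b) A learner that sees only the exact stochastic gradients $g_t=a_tb_t^\top$ has worst-case risk $\gtrsim k\min\{1,\sqrt{Lh/T}\}$ for both problems, even on $\mathcal P(L,1,0)$.*

The proofs are in Appendix A. We add three remarks.

**Separation:** Take $k=1$, $L=5d$ and $\kappa\ge e^d$, with any $\ell$. By (3) and (4), reaching a small constant suboptimality takes $\Theta(d\log d)$ samples for Problem (1) and $\Theta(d\log^2d)$ for Problem (2).

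**Comparison with [6]:** The analysis in [6] loses a factor of $\log d$ in passing from covariance error to error in $K$. On classes defined by leverage, a growing loss is unavoidable for every estimator. The covariances have relative error $O(\sqrt{L\log(d)/T})$, whereas the error in $K$ can be of order $\sqrt{L/T}\log d$.

**Exact gradients:** Part (b) covers both updates of [2], with any step sizes, if the true whitening matrices replace the estimated ones. Eliminating the whitening error therefore does not produce an optimistic rate.

## 3 Matrix Exponentiated Gradient with Re-whitening

The gradient $ab^\top$ cannot distinguish a sample in which only one view vanishes from a sample in which both do. We therefore keep the diagonal blocks $aa^\top$ and $bb^\top$, although their expectations are known. Put

$$C=\operatorname{diag}(C_x,C_y),\qquad z=C^{-1/2}(x;-y),\qquad Q=\mathbb E\,zz^\top=\begin{pmatrix}I&-K\\-K^\top&I\end{pmatrix}.$$

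The eigenvalues of $Q$ are $1\pm\rho_i$, so its $k$ smallest eigenvalues sum to $F_*:=k-\mathrm{OPT}\le k\ell$. For a rank-$k$ projector $P$, define

$$\operatorname{ex}(P):=\langle P,Q\rangle-F_*=\mathrm{OPT}-\langle2P_{12},K\rangle.$$

Algorithm 1 minimizes this quantity by MEG, using positive semidefinite losses. It then maps the learned subspaces to whitened coordinates with a fresh covariance estimate.

In the algorithm, $\operatorname{proj}$ is the quantum relative entropy projection onto $\{0\preceq P\preceq I,\ \operatorname{Tr}P=k\}$. The procedure $\operatorname{rounding}$ draws a rank-$k$ projector whose mean is its argument. Both are given in [17].

---

**Algorithm 1** MEG with re-whitening

**Input:** three consecutive batches of $n=\lfloor T/3\rfloor$ samples, leverage bound $L$, step size $\eta$

**Output:** the column spaces of $\tilde U,\tilde V$ for Problem (1), and $M$ for Problem (2)

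1. From batch 1, form the empirical second moments $\hat C=\operatorname{diag}(\hat C_x,\hat C_y)$. If $\hat C$ is singular, return any feasible output.
2. Set $P_1=\frac k{2d}I_{2d}$.
3. For each sample $(x_t,y_t)$ of batch 2, set $\hat z_t=\hat C^{-1/2}(x_t;-y_t)$ and
$$P_{t+1}=\operatorname{proj}\Big(\exp\big(\log P_t-\tfrac{\eta}{4L}\hat z_t\hat z_t^\top\big)\Big).$$
4. Draw $YY^\top=\operatorname{rounding}(\frac1n\sum_{t\le n}P_t)$, where $Y^\top Y=I_k$. Set $(\tilde U;\tilde V)=\hat C^{-1/2}Y$.
5. From batch 3, form $\check C=\operatorname{diag}(\check C_x,\check C_y)$ as in step 1.
6. Let $P'$ be a rank-$k$ projector whose range contains the columns of $\check C^{1/2}(\tilde U;\tilde V)$. Set $M=2P'_{12}$.

---

We begin with a standard consequence of matrix exponential moment bounds [16].

**Lemma 3.1.** *Let $a_1,\dots,a_n\in\mathbb R^d$ be i.i.d. with $\mathbb E\,a_ia_i^\top=I$ and $\|a_i\|^2\le L$. Put $\Delta_t=\frac1n\sum_{i\le t}(a_ia_i^\top-I)$. Then*

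$$\mathbb P\big(\max_{t\le n}\|\Delta_t\|>\tfrac12\big)\le2d\,e^{-n/(16L)}.$$

*If $n\ge32L\log(2d)$, this probability is at most $32L/n$, and $\mathbb E\sum_{i\le k}\sigma_i(\Delta_n)^2\le10kLh/n$.*

Let $\mathcal A$ be the event that $\frac12C\preceq\hat C\preceq\frac32C$. Because the losses are positive semidefinite, the error in $\hat C$ perturbs the objective multiplicatively. This preserves the optimistic rate.

**Lemma 3.2.** *Let $n\ge32L\log(2d)$, $\alpha=Lh/n$ and $\eta=\sqrt{\alpha/(\ell+\alpha)}$. On $\mathcal A$, let $P$ be the projector onto the column space of $C^{1/2}(\tilde U;\tilde V)$. Then*

$$\mathbb E[\operatorname{ex}(P)\mathbf 1_{\mathcal A}]\lesssim k(\sqrt{\ell\alpha}+\alpha).$$

The algorithm cannot compute $P$, since $P$ depends on $C$. The next theorem controls the cost of using $P'$ instead.

**Theorem 3.3.** *Suppose $x$ has leverage at most $L$ and $C_x$ has condition number at most $\kappa$. Let $\check C_x$ be the empirical second moment of $n\ge32L\log(2d)$ samples. For every fixed $U\in\mathbb R^{d\times k}$ with $\|U\|\le1$,*

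$$\mathbb E\min\Big\{k,\ \big\|(\check C_x^{1/2}C_x^{-1/2}-I)U\big\|_F^2\Big\}\lesssim\frac{kL\Lambda^2}{n}.$$

Combining covariance concentration with a deterministic perturbation bound would lose a further logarithm here. We instead insert the samples one at a time, and bound the variance and bias of each step by a maximal inequality.

**Theorem 3.4.** *For $T\ge T_0$, the minimax risks on $\mathcal P(L,\kappa,\ell)$ satisfy (3) and (4). Algorithm 1, with the step size of Lemma 3.2, attains both.*

Two special classes show when the $\Lambda^2$ term matters.

**Corollary 3.5.** *Let $T\ge T_0$.*

*(a) On $\mathcal P^\circ(L,\kappa)$ with $\Lambda\ge\Lambda_0$,*

$$\mathcal R_{\rm sub}\le4kd\,e^{-T/(70L)},\qquad\mathcal R_{\rm lift}\asymp k\min\{1,L\Lambda^2/T\}.$$

*(b) Consider the distributions with $\|x\|^2,\|y\|^2\le B$, $C_x,C_y\succeq rI$ and $\mathrm{OPT}\ge k(1-\ell)$, and set $L=B/r\ge5d$. On this class, both minimax risks have the order given in (3).*

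The proofs are in Appendix B.

**Role of conditioning:** In part (a), the price of lifting is the entire risk. In part (b), it is absorbed, because $B/r$ already grows with the condition number.

**Comparison with [2]:** For suboptimality $k\epsilon$, the guarantee of [2] uses $O((B/r)^4\log(d)/\epsilon^2)$ iterations. By part (b), the optimal number for small $\epsilon$ is $\Theta\big((B/r)\,h\,(\ell+\epsilon)/\epsilon^2\big)$, apart from the burn-in $T_0$.

## 4 Discussion

Lifting CCA requires the learner to express its answer in a coordinate system defined by the population. Learning that coordinate system has a statistical cost of order $kL\Lambda^2/T$, and this cost can exceed that of finding the canonical subspaces.

We have not optimized constants, and those in Theorem 2.3 are poor. The hard distributions are discrete and badly scaled, so the theorem makes no claim about Gaussian data. Two questions remain open here. One is the rate for $T<T_0$ when $k=d^{1-o(1)}$. The other is whether the bound of Theorem 3.3 holds uniformly over $U$, which would remove the need for a third batch.

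## A Lower Bounds for CCA

We need two perturbation estimates. The second is a version of a bound of Li [11].

**Lemma A.1.** *Let $m\ge2$ and $\tau=3\log m$. Let $\Delta\in\mathbb R^{m\times m}$ be symmetric with $\|\Delta\|\le\delta\le\frac12$. The upper triangular Cholesky factor in $I+\Delta=R^\top R$ satisfies*

$$\|R-I\|\le3\tau\delta,\qquad\|R-I-\mathcal T(\Delta)\|\le8\tau^2\delta^2.$$

*Proof.* Repeatedly halving the index set splits the strict upper triangle into $\lceil\log_2m\rceil$ levels. Within a level, the blocks have disjoint rows and disjoint columns. Hence $\|\mathcal T(A)\|\le(\lceil\log_2m\rceil+\frac12)\|A\|\le\tau\|A\|$.

For $t\in[0,1]$, let $R(t)$ be the Cholesky factor of $I+t\Delta$. Put $Y=R'R^{-1}$ and $E=R^{-\top}\Delta R^{-1}$. Differentiating $R^\top R=I+t\Delta$ gives $Y+Y^\top=E$. Since $Y$ is upper triangular, $Y=\mathcal T(E)$.

We have $\|R\|\le\frac54$, $\|E\|\le2\delta$ and $\|Y\|\le2\tau\delta$. Moreover $E'=-Y^\top E-EY$, so $\|Y'\|\le8\tau^2\delta^2$. Therefore

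$$\|R'\|=\|YR\|\le3\tau\delta,\qquad\|R''\|=\|(Y'+Y^2)R\|\le15\tau^2\delta^2.$$

Since $R(0)=I$ and $R'(0)=\mathcal T(\Delta)$, Taylor's theorem gives both claims. □

**Lemma A.2.** *Let $\Gamma\succ0$ and $\|N\|_F\le\frac13$. Write the polar decomposition $\Gamma(I+N)=OS$, with $O$ orthogonal and $S\succ0$. Then $\|O-I\|_F\le\frac52\|N\|_F$.*

*Proof.* Transposing $O^\top\Gamma=S(I+N)^{-1}$ gives $\Gamma O=(I+N)^{-\top}S$. With $\tilde N=(I+N)^{-\top}-I$, it follows that

$$\Gamma(O-I)+(O-I)S=\Gamma N+\tilde NS.$$

Use an eigenbasis of $\Gamma$ on the left and one of $S$ on the right. In these bases, each entry of $O-I$ is a convex combination of the corresponding entries of $N$ and $\tilde N$. Hence $\|O-I\|_F\le\|N\|_F+\|\tilde N\|_F\le\frac52\|N\|_F$. □

*Proof of Lemma 2.1.* Take $R$ and $\tau$ from Lemma A.1. Since $\tau\delta\le\frac1{12}$, we have $\|R-I\|\le\frac14$.

Write $RD=\Gamma(I+N)$, where $\Gamma=\operatorname{diag}(R_{ii}D_{ii})$. The matrix $N$ is strictly upper triangular, with $N_{ij}=m^{i-j}R_{ij}/R_{ii}$ for $j>i$. Thus

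$$\|N\|_F\le\frac4{3m}\|R-I\|_F\le\frac{4\tau\delta}{\sqrt m}\le\frac13.$$

The positive factor in the polar decomposition $RD=OS$ is $S=(D(I+\Delta)D)^{1/2}$. Hence $SD^{-1}=O^\top R$. Lemma A.2 gives

$$\|O^\top R-R\|\le\frac54\cdot\frac{10\tau\delta}{\sqrt m}\le\frac{40\,\delta\log m}{\sqrt m}.$$

Adding the second bound of Lemma A.1 completes the proof. □

*Proof of Lemma 2.2.* Let $\iota=\sqrt{-1}$. For $t\in\mathbb Z+\frac12$, summing a geometric series gives

$$\frac1m\sum_{q=0}^{m-1}e^{2\pi\iota(q+1/2)t/m}=\frac{\iota}{m\sin(\pi t/m)}.$$

For every real $c$, the matrix $\big(m^{-1/2}e^{2\pi\iota(q+1/2)(i-c)/m}\big)_{q,i}$ is unitary. Taking $t=i-(j-\frac12)$ shows that $(\iota\phi_j(i))_{j,i}$ is a product of two unitary matrices. This proves orthonormality.

For $i\ge j$, we have $\phi_j(i)\ge1/(\pi(i-j+\frac12))$. So the $j$th entry of $\mathcal T(\phi_j\phi_j^\top)v$ is

$$\frac{\phi_j(j)}{\sqrt m}\Big(\frac{\phi_j(j)}2+\sum_{i>j}\phi_j(i)\Big)\ge\frac2{\pi^2\sqrt m}\sum_{q=1}^{m-j+1}\frac1q\ge\frac{2\log(m-j+2)}{\pi^2\sqrt m}.$$

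At least $m/2$ indices satisfy $m-j+2\ge\sqrt m$. Summing the squares over them gives at least $\log^2(m)/(2\pi^4)\ge\log^2(m)/200$. □

*Proof of Theorem 2.3.* Let $m=\lfloor e^{\Lambda/3}\rfloor$. For $\Lambda_0$ large enough, we have $\log m\ge\Lambda/4$, $m\le e^{h-1}=d/k$, and

$$\log(3m^{2m-2})\le m^2\le e^\Lambda-e\le\log\kappa.$$

Take $D$, $v$ and $\phi_j$ from Lemmas 2.1 and 2.2, and set

$$\delta=\min\Big\{\frac1{6000\log m},\ \sqrt{\frac L{24T}}\Big\}.$$

**The family.** Divide the first $km$ coordinates of $x$ into $k$ blocks of size $m$. Given $\theta\in\{\pm1\}^{k\times m}$, draw a uniform sign $s$ and, independently, one of the following labels.

- Each label $(\beta,j)\in[k]\times[m]$ has probability $4/L$. Given this label, with probability $(1+\delta\theta_{\beta j})/2$, put $s\sqrt{L/2}\,D\phi_j$ in block $\beta$ of $x$, put zeros elsewhere, and set $y=s\sqrt{L/2}\,\langle\phi_j,v\rangle e_\beta$. Otherwise set $x=y=0$.
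- For each $i>km$, a label of probability $1/L$ gives $(x,y)=(s\sqrt Le_i,0)$.
- For each $i>k$, a label of probability $1/L$ gives $(x,y)=(0,s\sqrt Le_i)$.

These probabilities sum to at most $5d/L\le1$. A final label takes the remaining mass and gives $x=y=0$.

Let $\Delta_\beta=\delta\sum_j\theta_{\beta j}\phi_j\phi_j^\top$, so that $\|\Delta_\beta\|=\delta$. The matrix $C_x$ is block diagonal, with blocks $C_\beta=D(I+\Delta_\beta)D$ followed by an identity. The matrix $C_y$ is diagonal, with entries $\nu_\beta^2=v^\top(I+\Delta_\beta)v$ followed by ones. Both condition numbers are at most $3m^{2m-2}\le\kappa$. Both leverages are at most $\max\{L,\frac L{2(1-\delta)}\}=L$.

Only the first $k$ columns of $K$ are nonzero. Column $\beta$ is supported on block $\beta$, where it equals the unit vector

$$u_\beta=C_\beta^{1/2}D^{-1}v/\nu_\beta.$$

Hence the distribution lies in $\mathcal P^\circ(L,\kappa)$. For every $\theta$, the coordinate $y_\beta$ is the inner product of $D^{-1}v$ with block $\beta$ of $x$. The optimal subspaces therefore do not depend on $\theta$.

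**Linearization.** Put $\psi_j=\mathcal T(\phi_j\phi_j^\top)v$ and $\bar u_\beta=v+\delta\sum_j\theta_{\beta j}\psi_j$. Since $|\nu_\beta-1|\le\delta$, Lemma 2.1 gives

$$\|u_\beta-\bar u_\beta\|\le\delta+72\,\delta^2\log^2m+\frac{40\,\delta\log m}{\sqrt m}\le\frac{\delta\log m}{40}. \tag{5}$$

The last step uses $\delta\log m\le1/6000$ and takes $\Lambda_0$ large enough.

**Posterior variance.** Draw $\theta$ uniformly, and reveal the labels along with the samples. This can only help the learner. The likelihood is a product over $(\beta,j)$, so the signs $\theta_{\beta j}$ are independent given the data.

Consider the laws of the data given $\theta_{\beta j}=1$ and given $\theta_{\beta j}=-1$. By convexity, their Kullback–Leibler divergence is at most

$$T\cdot\frac4L\cdot\delta\log\frac{1+\delta}{1-\delta}\le\frac{12T\delta^2}L\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $\frac12$. That distance equals $\mathbb E|\bar\theta|$, where $\bar\theta=\mathbb E[\theta_{\beta j}\mid\text{data}]$. Thus

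$$\mathbb E\operatorname{Var}(\theta_{\beta j}\mid\text{data})=1-\mathbb E\bar\theta^2\ge1-\mathbb E|\bar\theta|\ge\tfrac12.$$

Posterior independence and Lemma 2.2 now show that every estimator $\hat u$ satisfies

$$\mathbb E\|\hat u-\bar u_\beta\|^2\ge\frac{\delta^2}2\sum_j\|\psi_j\|^2\ge\Big(\frac{\delta\log m}{20}\Big)^2.$$

By (5) and the triangle inequality in $L^2$,

$$\mathbb E\|\hat u-u_\beta\|^2\ge\Big(\frac{\delta\log m}{40}\Big)^2\gtrsim\min\Big\{1,\frac{L\Lambda^2}T\Big\}. \tag{6}$$

**Conclusion.** Every feasible $M$ has $\|M\|_F^2\le k=\|K\|_F^2$. Therefore

$$\mathcal E_{\rm lift}=k-\langle M,K\rangle\ge\tfrac12\|M-K\|_F^2.$$

Apply (6) to block $\beta$ of column $\beta$ of $M$, and sum over $\beta\le k$. This gives the first claim. Applying (6) to the first block of the first column of $\hat K$ gives the second. □

*Proof of Theorem 2.4.* Let $m=\lfloor d/k\rfloor\ge2$, so that $\log m\asymp h$. Fix $k$ disjoint groups of $m$ coordinates. Choose one coordinate $J_\beta$ from each group, uniformly and independently.

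For $\gamma\in(0,\frac14]$, let $\bar\rho=1-\ell/4-\gamma\ge\frac12$. Set $p_i=\bar\rho+\gamma$ on the chosen coordinates and $p_i=\bar\rho$ on all others. With a uniform sign $s$, define $\mathcal D_J$ by taking, for each $i\le d$,

$$(x,y)=\begin{cases}s\sqrt L\,(e_i,e_i)&\text{with probability }p_i/L,\\ s\sqrt L\,(e_i,0)&\text{with probability }(1-p_i)/L,\\ s\sqrt L\,(0,e_i)&\text{with probability }(1-p_i)/L.\end{cases}$$

The remaining mass, which is at least $\frac12$, goes to $(0,0)$. Then $C_x=C_y=I$ and $K=\operatorname{diag}(p_i)$, so $\mathcal D_J\in\mathcal P(L,1,\ell)$. Let $\mathcal D_0$ be the same construction with every $p_i=\bar\rho$.

**Reduction to selection.** Given an output $M$, put $w_i=|M_{ii}|$. Given output subspaces, put $w_i=\frac12(\Pi_x+\Pi_y)_{ii}$, and note that

$$\|\Pi_xK\Pi_y\|_*\le\|\Pi_xK^{1/2}\|_F\|K^{1/2}\Pi_y\|_F\le\sum_ip_iw_i.$$

In both cases, $w\in[0,1]^d$, $\sum_iw_i\le k$, and the objective is at most $\sum_ip_iw_i$. The suboptimality is therefore at least $\gamma(k-W)$, where $W=\sum_\beta w_{J_\beta}$.

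Fix $w$, and let $\bar w_\beta$ be its average on group $\beta$. Since $\sum_\beta\bar w_\beta\le k/m$, convexity and the AM–GM inequality give

$$\mathbb E_J\,m^W\le\prod_\beta\big(1+(m-1)\bar w_\beta\big)\le(2-1/m)^k\le m^{0.6k}.$$

Suppose that, for every $J$, the law of the learner's observations has divergence at most $\frac k8\log m$ from their law under $\mathcal D_0$. The Donsker–Varadhan inequality then gives

$$\mathbb E[W]\log m\le\tfrac k8\log m+0.6\,k\log m.$$

So the risk is at least $\gamma k/4$. It remains to choose $\gamma$. Put $\zeta=L\log(m)/(32T)$.

**Part (a).** The divergence of one sample is at most

$$\chi^2(\mathcal D_J\|\mathcal D_0)\le\frac{k\gamma^2}L\Big(\frac1{\bar\rho}+\frac2{1-\bar\rho}+\frac{2k}L\Big)\le\frac{4k\gamma^2}{L(\ell/4+\gamma)}.$$

The divergence condition therefore holds for $\gamma=\min\{\frac14,\max\{\zeta,\frac12\sqrt{\zeta\ell}\}\}$.

**Part (b).** Take $\ell=0$. The gradient equals $Le_ie_i^\top$ with probability $p_i/L$, and is zero otherwise. Its $\chi^2$ divergence is at most

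$$\frac{k\gamma^2}L\Big(\frac1{\bar\rho}+\frac{2k}L\Big)\le\frac{4k\gamma^2}L.$$

The divergence condition holds for $\gamma=\min\{\frac14,\sqrt\zeta\}$. □

## B Matrix Exponentiated Gradient with Re-whitening

We first relate $\operatorname{ex}(P)$ to the two problems.

**Lemma B.1.** *Let $P=ZZ^\top$, where $Z=(Z_1;Z_2)$ has $k$ orthonormal columns.*

*(i) The matrix $2P_{12}$ is feasible for Problem (2), with suboptimality $\operatorname{ex}(P)$.*

*(ii) The column spaces of $C_x^{-1/2}Z_1$ and $C_y^{-1/2}Z_2$ have $\mathcal E_{\rm sub}\le\operatorname{ex}(P)$.*

*(iii) Every rank-$k$ projector $P'$ satisfies $\operatorname{ex}(P')\le2\operatorname{ex}(P)+8\|(I-P')Z\|_F^2$.*

*Proof.* We have $\|2P_{12}\|\le\|2P-I\|=1$ and $\|2P_{12}\|_*\le2\|Z_1\|_F\|Z_2\|_F\le k$. This gives (i). Part (ii) follows from

$$\|\Pi_xK\Pi_y\|_*\ge\langle2P_{12},\Pi_xK\Pi_y\rangle=\langle2P_{12},K\rangle.$$

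For (iii), split $Q-(1-\rho_k)I=Q_+-Q_-$ into its positive and negative parts. Then

$$\operatorname{ex}(P)=\|Q_+^{1/2}P\|_F^2+\|Q_-^{1/2}(I-P)\|_F^2,$$

and likewise for $P'$. Since $Q_++Q_-\preceq2I$, we get $\operatorname{ex}(P')\le2\operatorname{ex}(P)+4\|P'-P\|_F^2$. Finally, $\|P'-P\|_F^2=2\|(I-P')Z\|_F^2$. □

*Proof of Lemma 3.1.* Each summand $X=(aa^\top-I)/n$ is centered, with $\|X\|\le L/n$ and $\mathbb EX^2\preceq(L/n^2)I$. For $|\lambda|\le n/L$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda X}\preceq e^{\lambda^2L/n^2}I$. Applying the Golden–Thompson inequality to each summand in turn yields

$$\mathbb E\operatorname{Tr}e^{\lambda\Delta_n}\le d\,e^{\lambda^2L/n}.$$

The process $\operatorname{Tr}e^{\lambda\Delta_t}$ is a submartingale, by convexity. Doob's inequality with $\lambda=\pm n/(4L)$ gives the probability bound. For $n\ge32L\log(2d)$, that bound is at most $e^{-n/(32L)}\le32L/n$.

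For the last claim, put $\alpha=Lh/n\le1$ and $\lambda=h/\sqrt\alpha\le n/L$. Then $\mathbb E\sum_ie^{\lambda\sigma_i(\Delta_n)}\le2de^h$. Since $u^2\le e^u$ for $u\ge0$, every $\sigma\ge0$ satisfies

$$\sigma^2\le8\alpha+2(\sigma-2\sqrt\alpha)_+^2\le8\alpha+2\lambda^{-2}e^{\lambda\sigma-2h}.$$

Summing over the top $k$ singular values gives an expectation of at most $8k\alpha+4\alpha de^{-h}\le10k\alpha$. □

*Proof of Lemma 3.2.* Condition on a first batch for which $\mathcal A$ holds. Put

$$S=\hat C^{-1/2}C^{1/2},\qquad\hat Q=SQS^\top,\qquad\Delta=C^{-1/2}\hat CC^{-1/2}-I,\qquad\xi^2=\sum_{i\le k}\sigma_i(\Delta)^2.$$

The losses $G_t=\hat z_t\hat z_t^\top/(4L)$ satisfy $0\preceq G_t\preceq I$ and have mean $\hat Q/(4L)$.

**Regret.** We recall the argument of [17]. Let $\mathrm D(A,A')=\operatorname{Tr}(A\log A-A\log A'-A+A')$, and let $\Pi$ be any rank-$k$ projector. Use the Pythagorean inequality for Bregman projections, then Golden–Thompson and $e^{-\eta G_t}\preceq I-(1-e^{-\eta})G_t$. This gives

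$$\begin{aligned}\mathrm D(\Pi,P_t)-\mathrm D(\Pi,P_{t+1})&\ge-\eta\langle\Pi,G_t\rangle+\operatorname{Tr}P_t-\operatorname{Tr}e^{\log P_t-\eta G_t}\\&\ge-\eta\langle\Pi,G_t\rangle+(1-e^{-\eta})\langle P_t,G_t\rangle.\end{aligned}$$

We have $\mathrm D(\Pi,P_1)=k\log(2d/k)\le kh$, $1-e^{-\eta}\ge\eta/(1+\eta)$ and $\eta\le1$. Sum over $t$, and average over the second batch and the rounding, to obtain

$$\mathbb E\langle YY^\top,\hat Q\rangle\le(1+\eta)\min_\Pi\langle\Pi,\hat Q\rangle+8k\alpha/\eta. \tag{7}$$

**Change of coordinates.** For any $Y$ with $k$ orthonormal columns, write $S^\top Y=Z\Gamma$, where $Z$ has orthonormal columns and $\Gamma$ is invertible. This defines a bijection on $k$-dimensional subspaces. For the $Y$ drawn by the algorithm, $ZZ^\top=P$.

Since $S^{-1}S^{-\top}=I+\Delta$, the identity $Y^\top Y=I$ gives $\Gamma\Gamma^\top=(I+Z^\top\Delta Z)^{-1}$. Hence

$$\langle YY^\top,\hat Q\rangle=\hat F(Z):=\big\langle(I+Z^\top\Delta Z)^{-1},\,Z^\top QZ\big\rangle.$$

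Put $F(Z)=\operatorname{Tr}(Z^\top QZ)$. Since $\|\Delta\|\le\frac12$ and $0\preceq Q\preceq2I$, we have $F\le\frac32\hat F$ and

$$|\hat F-F|\le2\|Z^\top\Delta Z\|_F\|Z^\top QZ\|_F\le2\xi\sqrt{2F}\le\eta F+2\xi^2/\eta.$$

It follows that $F\le(1+2\eta)\hat F+2\xi^2/\eta$ and $\min\hat F\le(1+\eta)F_*+2\xi^2/\eta$. Combining these with (7),

$$\mathbb E[\operatorname{ex}(P)\mid\text{batch 1}]\le11\eta F_*+(14\xi^2+24k\alpha)/\eta.$$

Lemma 3.1, applied to each view, gives $\mathbb E\xi^2\le20k\alpha$. Finally, $F_*\le k\ell$, and both $\eta\ell$ and $\alpha/\eta$ are at most $\sqrt{\alpha(\ell+\alpha)}$. □

We now turn to Theorem 3.3, for which we use one classical result.

**Theorem B.2** (Macaev; Gohberg and Krein [8, Chapter III]). *There is a universal $c$ such that, for every $p\in[2,\infty)$ and every square matrix $X$, the strictly lower triangular part of $X$ has Schatten $p$-norm at most $cp\|X\|_{S_p}$.*

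Fix $p=2h\ge2$. For a matrix $Y$ with $d$ columns, define the norm $\mathsf N(Y)=d^{-1/p}\|Y\|_{S_p}$, which is at most $\|Y\|$. If $U$ has $k$ columns, Hölder's inequality gives

$$\|YU\|_F\le k^{1/2-1/p}\|Y\|_{S_p}\|U\|\le\sqrt{ek}\;\mathsf N(Y)\|U\|. \tag{8}$$

Let $f_s(\lambda)=s/(s+\lambda)$ for $s>0$. Let $\mathcal F$ be the set of finite sums $\sum_lc_lf_{s_l}$ with $c_l\ge0$ and $\sum_lc_l\le1$. Part (ii) of the next lemma is a smooth Rademacher–Menshov inequality. Doubly logarithmic multiplier bounds similar to part (i) appear in [1].

**Lemma B.3.** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$ have condition number at most $8\kappa$.*

*(i) If $Y'_{ij}=f^{(i)}(\lambda_j)Y_{ij}$ with every $f^{(i)}\in\mathcal F$, then $\mathsf N(Y')\lesssim\Lambda\,\mathsf N(Y)$.*

*(ii) Let $w$ be a random vector with $\mathbb E\,ww^\top\preceq4I$. Let $f\in\mathcal F$ be random, with arbitrary dependence on $w$, and put $w'=f(A)w$. Then $\mathsf N(\mathbb E\,w'w^\top)\lesssim\Lambda$. Moreover, $\mathbb E\|U^\top w'\|^2\lesssim k\Lambda^2\|U\|^2$ for every fixed $U\in\mathbb R^{d\times k}$.*

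*Proof.* For (i), we prove two bounds and take the smaller.

First, write $f^{(i)}(\lambda_j)=\int_0^1\mathbf 1\{f^{(i)}(\lambda_j)>u\}\,du$, and sort the columns by increasing $\lambda_j$. For fixed $u$, the indicator retains an initial segment of each row, because $f^{(i)}$ is nonincreasing. After permuting the rows and inserting zero rows and columns, this is a strictly lower triangular truncation. Theorem B.2 gives $\mathsf N(Y')\lesssim h\,\mathsf N(Y)$.

Second, suppose $\kappa<\infty$ and put $H=1+\log(8\kappa)$. For $f\in\mathcal F$, define $g(u)=f(\lambda_{\min}(A)e^u)$ on $[0,H]$. This is a combination of logistic functions with nonnegative weights of total at most one. Therefore

$$0\le g\le1,\qquad|g'|\le\tfrac14,\qquad\int|g'|\le1,\qquad\int|g''|\le\tfrac12.$$

Expand $g(u)=\sum_{q\ge0}\hat g_q\cos(\pi qu/H)$. We have $|\hat g_0|\le1$. Integrating by parts once and twice gives $|\hat g_q|\le\min\{1/q,H/q^2\}$ for $q\ge1$. With $u_j=\log(\lambda_j/\lambda_{\min}(A))\in[0,H]$,

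$$Y'=\sum_{q\ge0}\operatorname{diag}_i\big(\hat g^{(i)}_q\big)\;Y\;\operatorname{diag}_j\big(\cos(\pi qu_j/H)\big).$$

Hence $\mathsf N(Y')\le(4+\log H)\,\mathsf N(Y)\lesssim\log(e+\log\kappa)\,\mathsf N(Y)$. This proves (i).

For (ii), take $N$ independent copies of $(w,f)$. Let $Y$ and $Y'$ have the corresponding rows $w^\top/\sqrt N$ and $w'^\top/\sqrt N$. By (i) and (8),

$$\mathsf N(Y'^\top Y)\lesssim\Lambda\|Y\|^2,\qquad\|Y'U\|_F^2\lesssim k\Lambda^2\|Y\|^2\|U\|^2.$$

Let $N\to\infty$ and apply the law of large numbers. □

The next lemma bounds the effect of replacing one copy of $C_x$ by a sample $xx^\top$.

**Lemma B.4.** *Let $x$ and $U$ be as in Theorem 3.3. Let $A$ be deterministic, with $\frac14C_x\preceq A\preceq2C_x$, and put*

$$\Xi=\big[(A+xx^\top/n)^{1/2}-(A+C_x/n)^{1/2}\big]C_x^{-1/2}U.$$

*Then $\mathbb E\|\Xi-\mathbb E\Xi\|_F^2\lesssim kL\Lambda^2/n^2$ and $\|\mathbb E\Xi\|_F\lesssim\sqrt k\,L\Lambda^2/n^2$.*

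*Proof.* Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$. The condition number of $A$ is at most $8\kappa$. Put $w=A^{-1/2}x$ and $\bar U=A^{1/2}C_x^{-1/2}U$. Then

$$\|w\|^2\le4L,\qquad\mathbb E\,ww^\top\preceq4I,\qquad\|\bar U\|\le\sqrt2.$$

Define $X=(A+xx^\top/n)^{1/2}-A^{1/2}$ and $X_0=(A+C_x/n)^{1/2}-A^{1/2}$, so that $\Xi=(X-X_0)A^{-1/2}\bar U$.

**An exact formula.** Let $\omega(s)=\frac1nx^\top(A+xx^\top/n+sI)^{-1}x\in[0,1]$. The identity $\sqrt\lambda=\frac1\pi\int_0^\infty\frac\lambda{\lambda+s}\frac{ds}{\sqrt s}$ and the Sherman–Morrison formula give

$$X=\frac1{\pi n}\int_0^\infty(1-\omega(s))\,(A+sI)^{-1}xx^\top(A+sI)^{-1}\sqrt s\,ds.$$

Let $\mu(dt)=dt/(\pi\sqrt t(1+t))$, which is a probability measure on $(0,\infty)$. Substituting $s=\lambda_it$ in row $i$ yields

$$(XA^{-1/2})_{ij}=\frac{w_iw_j}n\int\big(1-\omega(\lambda_it)\big)f_{\lambda_it}(\lambda_j)\,\mu(dt). \tag{9}$$

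**Variance.** By (9) and Jensen's inequality,

$$\|XA^{-1/2}\bar U\|_F^2\le\frac1{n^2}\sum_iw_i^2\int\|\bar U^\top f_{\lambda_it}(A)w\|^2\,\mu(dt).$$

Given $w$, draw $i$ with probability $w_i^2/\|w\|^2$, choosing arbitrarily if $w=0$. Draw $t\sim\mu$ independently, and set $f=f_{\lambda_it}$. Lemma B.3(ii) gives

$$\mathbb E\|XA^{-1/2}\bar U\|_F^2\le\frac{4L}{n^2}\,\mathbb E\|\bar U^\top f(A)w\|^2\lesssim\frac{kL\Lambda^2}{n^2}.$$

Since $X_0$ is deterministic, the variance bound follows.

**Bias.** Let $\Psi_t$ be the matrix with entries $f_{\lambda_it}(\lambda_j)$. Its average $\Psi=\int\Psi_t\,\mu(dt)$ has entries $\sqrt{\lambda_i}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. We compare both $\mathbb EXA^{-1/2}$ and $X_0A^{-1/2}$ with

$$G=\tfrac1n\,\Psi\circ\mathbb E\,ww^\top.$$

By (9),

$$G-\mathbb EXA^{-1/2}=\frac1n\int\Psi_t\circ\mathbb E\big[\omega(tA)\,ww^\top\big]\,\mu(dt). \tag{10}$$

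Let $(\nu_l,q_l)$ be the eigenpairs of $A+xx^\top/n$, and put $c_l=\langle x,q_l\rangle^2/(n\nu_l)$. Then

$$\omega(t\lambda)=\sum_lc_lf_{\nu_l/t}(\lambda),\qquad\sum_lc_l=\omega(0)\le\frac{\|w\|^2}n\le\frac{4L}n.$$

So $\lambda\mapsto\frac n{4L}\omega(t\lambda)$ belongs to $\mathcal F$. Apply Lemma B.3(ii) to the expectation in (10), and then Lemma B.3(i) to the product with $\Psi_t$. This gives

$$\mathsf N\big(G-\mathbb EXA^{-1/2}\big)\lesssim L\Lambda^2/n^2. \tag{11}$$

For $X_0$, the identity $A^{1/2}X_0+X_0A^{1/2}=C_x/n-X_0^2$ gives

$$G-X_0A^{-1/2}=\Psi\circ\big(A^{-1/2}X_0^2A^{-1/2}\big).$$

The entries of $\Psi$ lie in $[0,1]$, so the right side has Frobenius norm at most $\|X_0A^{-1/2}\|_F^2$.

With $A_0=A+C_x/n$, we also have $A_0^{1/2}X_0+X_0A^{1/2}=C_x/n$. Use an eigenbasis of $A_0$ on the left and one of $A$ on the right. Each entry of $X_0A^{-1/2}$ is then the corresponding entry of $A_0^{-1/2}C_xA^{-1/2}/n$ times a number in $[0,1]$. Thus $\|X_0A^{-1/2}\|_F\le4\sqrt d/n$, and

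$$\|G-X_0A^{-1/2}\|_F\le16d/n^2\le16L/n^2. \tag{12}$$

Equations (8), (11) and (12) give the bias bound. □

*Proof of Theorem 3.3.* Define

$$S_t=\frac1n\Big(\sum_{i\le t}x_ix_i^\top+(n-t)C_x\Big),\qquad\Xi_t=\big(S_t^{1/2}-S_{t-1}^{1/2}\big)C_x^{-1/2}U.$$

Since $S_0=C_x$ and $S_n=\check C_x$, the matrix to be bounded is $\sum_t\Xi_t$.

Let $\chi_t$ indicate the event $\frac12C_x\preceq S_{t-1}\preceq\frac32C_x$, which is determined by the first $t-1$ samples. When $\chi_t=1$, Lemma B.4 applies conditionally on those samples, with $A=S_{t-1}-C_x/n$. Here we use $n\ge4$.

Put $\zeta=L\Lambda^2/n$, and split $\sum_t\chi_t\Xi_t$ into a martingale and a sum of conditional means. The martingale has expected squared Frobenius norm $\lesssim k\zeta$. The sum of conditional means has Frobenius norm $\lesssim\sqrt k\,\zeta$ almost surely.

By Lemma 3.1, all the $\chi_t$ equal one except with probability at most $32L/n$. The expectation in the theorem is therefore $\lesssim k(\zeta+\zeta^2+L/n)$. Since $\Lambda\ge1$, this proves the claim for $\zeta\le1$. For $\zeta>1$, the trivial bound $k$ suffices. □

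*Proof of Theorem 3.4.* Theorem 2.4(a) gives the lower bound in (3) and the corresponding terms of (4). If $\Lambda\ge\Lambda_0$, Theorem 2.3 gives the remaining term. If $\Lambda<\Lambda_0$, that term is at most $\Lambda_0^2Lh/T$ and is already accounted for.

For the upper bounds, $T\ge T_0$ implies $n\ge32L\log(2d)$ and $n\asymp T$. Both suboptimalities are always at most $2k$. By Lemma 3.1, the complement of $\mathcal A$ contributes $O(kL/n)$ to either risk. Lemmas 3.2 and B.1(ii) then give (3).

On $\mathcal A$, write the projector of Lemma 3.2 as $P=ZZ^\top$. The range of $P'$ contains the columns of $\check C^{1/2}C^{-1/2}Z$. By Lemma B.1(i) and (iii),

$$\mathcal E_{\rm lift}=\operatorname{ex}(P')\le2\operatorname{ex}(P)+8\min\Big\{k,\ \big\|(\check C^{1/2}C^{-1/2}-I)Z\big\|_F^2\Big\}. \tag{13}$$

The blocks $Z_1,Z_2$ have norm at most one and are independent of the third batch. Apply Theorem 3.3 to each view, conditionally on $Z$, and then apply Lemma 3.2. This gives (4). □

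*Proof of Corollary 3.5.* (a) The lower bound is Theorem 2.3. For the upper bounds, use two batches of size $n=\lfloor T/2\rfloor\ge64L\log(4d)$.

On this class, $Q$ has a $k$-dimensional kernel, and its nonzero eigenvalues are $1$ and $2$. Thus $z$ lies in the range of $Q$ almost surely and has leverage at most $2L$ there. By Lemma 3.1, the first batch spans this range except with probability at most $4de^{-n/(32L)}$. This is at most both $4de^{-T/(70L)}$ and $64L/n$.

When the batch spans the range, the orthogonal complement of the observed vectors $(x_t;-y_t)$ is exactly $C^{-1/2}\ker Q$. Let $(\tilde U;\tilde V)$ be a basis of this complement. The corresponding projector has $\operatorname{ex}(P)=0$, so Lemma B.1(ii) gives the bound on $\mathcal R_{\rm sub}$. Run steps 5 and 6 of Algorithm 1 on the second batch. Then (13) and Theorem 3.3 give the bound on $\mathcal R_{\rm lift}$.

(b) For the lower bound, scale the family of Theorem 2.4 by $\sqrt r$. For the upper bound, it suffices to replace Theorem 3.3 by a bound of $kB/(rn)$.

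Put $X=\check C_x^{1/2}C_x^{-1/2}-I$ and $E=(\check C_x-C_x)C_x^{-1/2}$. Then $\check C_x^{1/2}X+XC_x^{1/2}=E$, so

$$X=\int_0^\infty e^{-t\check C_x^{1/2}}\,E\,e^{-tC_x^{1/2}}\,dt.$$

For every fixed $V$, independence of the samples gives

$$\mathbb E\|EV\|_F^2\le\tfrac1n\,\mathbb E\big[\|x\|^2\|V^\top a\|^2\big]\le\tfrac Bn\|V\|_F^2.$$

Since $\|e^{-t\check C_x^{1/2}}\|\le1$, Minkowski's inequality yields

$$\big(\mathbb E\|XU\|_F^2\big)^{1/2}\le\sqrt{\frac{kB}n}\int_0^\infty e^{-t\sqrt r}\,dt=\sqrt{\frac{kB}{rn}}.$$

Substituting this into (13) completes the proof. □
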